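# Limits of Local Windowed Policies for Submodular Trajectory Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-agent Markov decision processes with decoupled dynamics and a monotone submodular trajectory reward, where each agent acts on a window of its own recent states. Zolfimoselo, Geroliminis and Kamgarpour compute such policies with approximation factor $\frac{1-c}{2-c}\le\frac12$, where $c$ bounds the pre-window curvature. We show that, as $c\to0$, the best factor attainable with such policies in polynomial time is
$$1-\frac1e-\Theta\!\left(c\,e^{-1/((e-1)c)}\right).$$
The hardness holds in the value-oracle model for every fixed window length, and it rules out $1-1/e$ for every $c>0$. The matching algorithm uses twice the window that defines the curvature. This loss is purely computational, since policies with factor $1-1/e$ exist whenever $c\le0.204$. An explicit example shows that they can fail to exist once $c\ge0.245$.

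## 1 Introduction

An agent that monitors a region gains less from an observation when a teammate makes the same one, or when it was made a moment earlier. Zolfimoselo, Geroliminis and Kamgarpour [1] model this with a Markov decision process (MDP) in which agents move independently and share a submodular reward on their visits. An optimal policy may need the entire joint history. They instead give each agent only its own last $m+1$ states, and they measure the effect of older visits by the pre-window curvature $c_m$. Their algorithm, GWPO, secures a fraction $\frac{1-c_m}{2-c_m}$ of the optimal return.

In this paper, we ask how far this factor can be raised for local windowed policies. Coordination can cost a factor $1-1/e$, and forgetting can cost a factor $1-c_m$. One might expect the two costs to compound, so that curvature $c$ lowers the best factor by order $c$. We show that small curvature does not lower the worst-case factor of the best policy at all. It does lower the factor that can be computed efficiently, by an exponentially small amount that we determine up to a constant.

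### 1.1 Related Work

**Submodular maximization.** Polynomially many value queries cannot beat $1-1/e$ under a cardinality constraint [9, 10]. For total curvature $c$, the optimal factor is $1-c/e$ [11]. Our query lower bound hides a planted solution, as these works do, but needs a new objective to go below $1-1/e$. The exponential weights in our algorithm come from non-oblivious local search [12, 13].

**Correlation gap and decentralization.** Independent sampling retains a $1-1/e$ fraction of the value of any distribution with the same marginals [6, 7]. We use the Poisson-clock argument of [6]. Fujii [8, Propositions 3.2 and 3.3] shows that $1-1/e$ is exactly the cost of decentralization in one-shot games with independent types. The case $k=1$ of our Theorem 1 is essentially Fujii's example. These results do not cover windowed policies, whose visits at distant times can be strongly correlated.

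**Submodular RL and MARL.** For one agent, total curvature $c$ allows the factor $1-c$ [3, 4]. Without curvature, Rohwedder and Zenklusen [5] obtain an $O(H^\varepsilon)$-approximation in polynomial time. Their policies remember selected past states, which need not be recent. For teams, Chen et al. [2] obtain $1/2$ for time-additive rewards, and [1] extends this to trajectory rewards. We know of no earlier lower bound showing that teams lose more than both $1-1/e$ and $1-c_m$.

### 1.2 Contributions

1. We construct instances that limit all local policies of any fixed memory. The limit is below $1-1/e$ when $c>\tanh(1/4)\approx0.2449$ (Theorem 1).
2. For every $c>0$, we prove that finding such a policy with factor $1-1/e$ takes exponentially many queries (Theorem 2).
3. We prove that a policy with memory $2m$ and factor $1-1/e$ exists when $c_m\le1-\sqrt{1-1/e}\approx0.2049$ (Theorem 3).
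4. We give a polynomial-time algorithm whose loss below $1-1/e$ matches Theorem 2 up to a constant factor (Theorem 4).

## 2 Problem Setting

We first fix notation, then recall the model of [1] and define the two quantities we study.

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$. A visit is a pair $(t,s)$ in $\mathcal V=\{0,\dots,H\}\times\mathcal S$. For $B\subseteq\mathcal V$, the sets $B_t$, $B_{t:t'}$, $B_{<t}$, $B_{\ge t}$ and $B_{>t}$ contain the visits of $B$ at the indicated times. Time indices may be any integers. Given a curvature bound $c$, we write
$$\rho=1-\frac1e,\qquad q=1-c,\qquad \kappa=\frac cq,\qquad \gamma=\frac1{(e-1)c}.$$

### 2.2 Submodularity and Curvature

The reward $F:2^{\mathcal V}\to\mathbb R_{\ge0}$ is monotone submodular with $F(\emptyset)=0$. We write $\Delta(X\mid Z)=F(X\cup Z)-F(Z)$ and $F_{\max}=\max_vF(\{v\})$.

**Definition 1 (Pre-window curvature [1]).** The number $c_m$ is the least $c\in[0,1]$ such that
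$$\Delta(X\mid B\cup Z)\ge(1-c)\,\Delta(X\mid Z)\tag{1}$$
for all $t$, $X\subseteq\mathcal V_t$, $B\subseteq\mathcal V_{<t-m}$ and $Z\subseteq\mathcal V$.

In [1], $X$ is a single visit. Adding the elements of $X$ one at a time shows that the two definitions agree. Since $c_m\le c_0$, a hard instance with $c_0\le c$ serves for every $m$.

### 2.3 Submodular Multi-Agent MDP

There are $N$ agents with finite state space $\mathcal S$, finite action space $\mathcal A$ and horizon $H$. Their initial states are independent. Each agent moves independently by a known, possibly time-dependent kernel that depends only on its own state and action. Its trajectory $\tau_i$ is its set of visits, and a joint policy has return $J(\pi)=\mathbb E\,F(\bigcup_i\tau_i)$.

**Histories and policies.** Let $J^*$ be the optimal return over policies that see the entire joint history. In the class $\Pi^{\rm loc}_M$, each agent independently draws its action from a distribution determined by the time and its own last $M+1$ states. We call these states its *window*.

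**Problem statement.** Fix $m$ and $M$, and consider all instances with $c_m\le c$.

- $\Gamma(c)$ is the infimum over these instances of $\max_{\pi\in\Pi_M^{\rm loc}}J(\pi)/J^*$.
- $\Gamma_{\rm poly}(c)$ is the supremum of all $\alpha$ with the following property. For every $\epsilon>0$, some algorithm with value queries to $F$ runs in expected polynomial time and returns $\pi\in\Pi_M^{\rm loc}$ with $\mathbb EJ(\pi)\ge\alpha J^*-\epsilon F_{\max}$.

Queries, random samples and arithmetic operations have unit cost.

## 3 Hardness and Curvature

Both lower bounds use the same dynamics. An agent that remembers its history covers new ground at each of $k$ checkpoints, while a windowed agent covers nearly the same ground every time.

### 3.1 A Walk That Windows Cannot Follow

Fix $k\ge1$ and integers $T,K,n$. At time $0$, an agent chooses a label, which remains part of its state. It then receives a uniform position $x_0$ in the torus $\mathbb T=\mathbb Z_{kT}^n$ and an unobserved uniform direction $d_0\in[n]$. Rounds $s=1,\dots,(k-1)T$ proceed as follows.

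1. The state shows the label, the position $x_{s-1}$, and a list $D_s$ of $K_s=K^{2^{s-1}}$ directions. The list contains $d_{s-1}$ at an unobserved uniform index $\iota_s$. Its other entries, called *fresh*, are independent and uniform in $[n]$.
2. This state persists for $M+1$ time steps, and only the last of these actions has an effect.
3. That action selects an index of $D_s$. The selected entry is $d_s$, and $x_s=x_{s-1}+e_{d_s}$, where $e_d$ is the $d$-th unit vector.

The final state shows the label and the last position. For $0\le j<k$, *checkpoint* $j$ is the time $1+jT(M+1)$, at which the position is $x_{jT}$.

**Lemma 1.** *For every $k\ge1$ and $\eta>0$, there are $T,K,n$, a finite probability space $(\Omega,\mu)$, and sets $A(x)\subseteq\Omega$ of measure $1/k$ such that, for every $M$, the sets $A_j=A(x_{jT})$ satisfy the following.*

*(i) Under some history-dependent policy, $A_0,\dots,A_{k-1}$ always partition $\Omega$.*

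*(ii) Under every local policy with memory $M$, and given any label, $\mathbb E\,\mu(\bigcup_jA_j)\le1/k+\eta$.*

*Proof sketch.* An agent with full memory moves in a straight line. The lists grow so quickly that a windowed agent almost never repeats a direction, even if it tries to encode information in its position. Appendix A gives the full proof.

We now attach rewards to the walk. Let $\mathcal L$ be the label set and $\mathcal U=\mathcal L\times\Omega$. A checkpoint visit with label $l$ and position $x$ covers $\{l\}\times A(x)$, and other visits cover nothing. Let $C_j(B)$ be the set covered by the visits of $B$ at the last $j$ checkpoints.

**Lemma 2.** *Let $h$ be monotone submodular on $2^{\mathcal U}$ with $h(\emptyset)=0$. Set $w_j=qc^{j-1}$ for $j<k$ and $w_k=c^{k-1}$. Then*
$$F(B)=\sum_{j=1}^kw_j\,h(C_j(B))\tag{2}$$
*is monotone submodular and has $c_0\le c$.*

### 3.2 A Limit on All Local Windowed Policies

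**Theorem 1.** *Fix $c\in[0,1)$, $k\ge1$, $M\ge0$ and $\epsilon>0$. There is an instance with a weighted coverage reward and $c_0\le c$ in which every $\pi\in\Pi_M^{\rm loc}$ satisfies*
$$J(\pi)\le\big(U_k(c)+\epsilon\big)J^*,\qquad U_k(c)=\frac{k(1-e^{-1/k})}{1+c+\dots+c^{k-1}}.$$

*Proof sketch.* Each agent chooses its label from a random menu. A central controller spreads the agents over the labels and moves them in straight lines. Local windowed agents collide on labels and also repeat their own coverage. Appendix B.1 gives the full proof.

We have $U_1=\rho$, and $U_2(c)<\rho$ exactly when $c>\tanh(1/4)$. Also, $U_k(c)<1-c$ for all large $k$, because $k(1-e^{-1/k})=1-\frac1{2k}+O(k^{-2})$ while $c^k$ decays exponentially.

### 3.3 Computational Hardness

For small $c$, Theorem 1 leaves the factor $\rho$ possible. The next theorem shows that it cannot be reached efficiently.

**Theorem 2.** *Fix $c\in(0,1)$, $M\ge0$ and $\epsilon>0$. There is $\beta>0$ such that, for every large $N$, some family of $N$-agent instances with $c_0\le c$, $|\mathcal S|=O(N)$, $H,|\mathcal A|=O(1)$ and $F_{\max}\le J^*$ has the following property. Suppose a randomized algorithm returns $\pi\in\Pi_M^{\rm loc}$ after at most $e^{\beta N}$ value queries in expectation. Then, on some instance of the family,*
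$$\mathbb EJ(\pi)\le\left(\rho-\frac{\rho\,c}{e^{\gamma-1}+c+1/\rho}+\epsilon\right)J^*.$$

*Proof sketch.* We use two checkpoints and hide one good label for each agent. We mix a linear term of weight $p$ into the usual hard function $1-e^{-z}$. This raises the algorithm's return by $p/e$. It also leaves room for a second planted visit to add about $p\ln(1/p)$, a gain that enters (2) with weight $c$ and that windowed policies cannot collect. For small $p$, the logarithm wins. Appendix B.2 gives the full proof.

## 4 Algorithms and Analysis

We now show that these limits are nearly attained. Throughout this section, $c_m\le c<1$.

### 4.1 Windowed Objective with a Reference Set

The analysis in [1] gives up a factor $q$ on every marginal gain. To avoid this, we use a reference set $R$ that predicts what the team will cover later. For $X,Y,R\subseteq\mathcal V$, define
$$r_Y(X;R)=\sum_{t=0}^H\Delta\big(X_t\mid X_{t+1:t+2m}\cup R_{>t+m}\cup Y\big).\tag{3}$$
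When $X$ is a trajectory, term $t$ is determined by the memory-$2m$ window at time $\min(t+2m,H)$. Thus (3) is a sum of stage rewards on windows.

**Lemma 3.** *For all $X,Y,R,O_1,\dots,O_N\subseteq\mathcal V$, with $O=\bigcup_iO_i$,*
$$\Delta(O\mid Y)\le\sum_ir_Y(O_i;R)+\kappa\,\Delta(R\mid O\cup Y),\tag{4}$$
$$r_Y(X;R)\le\Delta(X\mid Y)+\kappa\,\Delta(X\mid R\cup Y).\tag{5}$$

Appendix C gives the proof. Curvature now multiplies only *residual* gains: what $R$ adds to $O$, and what $X$ adds to $R$.

### 4.2 Existence of Good Local Policies

**Theorem 3.** *Let $a\in[1,1/q]$ satisfy $a+\frac{q}{1-e^{-1/a}}\ge1+\frac1q$. Then some $\pi\in\Pi^{\rm loc}_{2m}$ has $J(\pi)\ge(1-e^{-1/a})J^*$. In particular, if $(1-c)^2\ge\rho$, then $a=1$ is allowed and $J(\pi)\ge\rho J^*$.*

*Proof sketch.* Each agent imitates the window distributions of an optimal run, and $R$ is an independent optimal run. The errors in Lemma 3 are then controlled by what the imitating agents add to an optimal run. The usual correlation-gap proof discards this quantity. We keep it, and it pays for the errors. Appendix D.2 gives the full proof.

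### 4.3 Policy Optimization

An algorithm cannot sample an optimal run, so it uses many of its own trajectories as the reference set. Give each agent an independent rate-one Poisson clock. Whenever the clock rings, sample an independent trajectory from that agent's policy. Let $Y^\lambda$ be the union of all trajectories sampled by time $\lambda$.

Let $\mathcal P\subseteq[0,1]^d$ be the product of the agents' occupancy polytopes for memory $2m$, where $d\le N(H+1)|\mathcal S|^{2m+1}|\mathcal A|$. A point $y\in\mathcal P$ lists the probabilities of window-action pairs at each time, subject to flow conservation. Normalizing these probabilities gives a policy in $\Pi^{\rm loc}_{2m}$ that induces $y$ [15]. We identify $y$ with this policy.

> **Algorithm 1.**
> Set $L=q\gamma-2-1/q$ and $j_{\max}=\lceil((4m+2)d/\epsilon)^2\rceil$. Choose any $y^1\in\mathcal P$.
>
> For $j=1,\dots,j_{\max}$:
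> 1. Sample $(Y^\lambda)_{\lambda\le L+1}$ from $y^j$. Draw $\lambda\in[0,1]$ and $\lambda'\in[0,L]$ uniformly.
> 2. Form the linear function
> $$\hat\ell^j(y)=\sum_i\mathbb E_{\tau_i\sim y}\Big[e^{\lambda-1}r_{Y^\lambda}(\tau_i;Y^{L+1})+\rho cL\,e^{q(\lambda'-L)}r_{Y^{\lambda'}}(\tau_i;\emptyset)\Big].$$
> 3. Let $y^{j+1}$ be the Euclidean projection onto $\mathcal P$ of $y^j+\nabla\hat\ell^j/\big((4m+2)F_{\max}\sqrt{j_{\max}}\big)$.
>
> Return $y^j$ for a uniform $j\in[j_{\max}]$.

**Theorem 4.** *Let $0<c\le0.1$. For fixed $m$, Algorithm 1 runs in expected time polynomial in $N,H,|\mathcal S|,|\mathcal A|,1/c$ and $1/\epsilon$. It returns $\pi\in\Pi^{\rm loc}_{2m}$ with*
$$\mathbb EJ(\pi)\ge\big(\rho-46\,c\,e^{-\gamma}\big)J^*-\epsilon F_{\max}.$$

*Proof sketch.* The error in (4) grows linearly in $L$, and the quantity kept in Theorem 3 pays for it until $L\approx\gamma$. The unpaid part of the error in (5) decays like $ce^{-qL}$. Appendix D.3 gives the full proof.

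**Corollary 1.** *For every fixed $m\ge0$ and $M\ge2m$:*

*(i) $\Gamma(c)=\rho$ for $c\le1-\sqrt\rho$, and $\Gamma(c)<\rho$ for $c>\tanh(1/4)$.*

*(ii) $\Gamma_{\rm poly}(c)<\rho$ for every $c>0$. For $0<c\le0.1$,*
$$c\,e^{-\gamma}\le\rho-\Gamma_{\rm poly}(c)\le46\,c\,e^{-\gamma}.$$

*Proof.* Part (i) combines Theorems 1 and 3. Part (ii) combines Theorems 2 and 4, using $e^{\gamma-1}+c+1/\rho\le\rho e^\gamma$ for $c\le0.1$. ∎

## 5 Numerical Comparison

The table evaluates the bounds, rounding guarantees down and limits up. Its last three rows use $a=1.195,\ 1.82,\ 3.213$ and $k=2,\ 5,\ 14$.

| $c$ | GWPO [1] | Exists (Theorem 3) | Limit on existence (Theorem 1) | Limit in polynomial time (Theorems 1, 2) |
|---|---|---|---|---|
| 0.1 | 0.473 | $\rho$ | $\rho$ | 0.6317 |
| 0.2 | 0.444 | $\rho$ | $\rho$ | 0.618 |
| 0.3 | 0.411 | 0.566 | 0.606 | 0.590 |
| 0.5 | 0.333 | 0.422 | 0.468 | 0.468 |
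| 0.7 | 0.230 | 0.267 | 0.292 | 0.292 |

Here $\rho=0.6321\ldots$, and Algorithm 1 guarantees $0.618$ at $c=0.1$. For the traffic-monitoring reward of [1], $c_m$ decays exponentially in $m$. The factor of Algorithm 1 therefore approaches $\rho$ doubly exponentially fast in the memory length.

## 6 Conclusion

For small pre-window curvature, we determined the best factor of local windowed policies exactly, and the loss of polynomial-time algorithms up to a constant factor. No output format allows a polynomial-query algorithm to beat $\rho$, since one-step instances encode cardinality-constrained maximization [9, 10]. Theorem 4 is therefore within $46ce^{-\gamma}$ of optimal among all algorithms.

Three questions remain open. The curvature at which $\Gamma$ leaves $\rho$ lies between $0.204$ and $0.245$, but we do not locate it. Our guarantees use memory $2m$, and we do not know whether memory $m$ suffices. Finally, Theorems 1 and 2 concern the windowed policies of [1]. A policy that stores a selected old state, as in [5], can follow our walk, and such policies might reach exactly $\rho$ in polynomial time.

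# Appendix

## A Properties of the Walk

### A.1 Proof of Lemma 1

Let $\mu$ be uniform on $\Omega=\{-1,1\}^n\times\mathbb Z_{kT}$, and define
$$A(x)=\big\{(\xi,\theta):\ \theta+\langle\xi,x\rangle\bmod kT\in\{0,\dots,T-1\}\big\}.$$
Each $A(x)$ has measure $1/k$. The case $k=1$ is immediate, so assume $k\ge2$.

(i) The agent reads $d_1$ from $x_1-x_0$ and selects it in every later round. This is possible because each list contains the previous direction. Then $\langle\xi,x_{jT}\rangle=\langle\xi,x_0\rangle+jT\xi_{d_1}$, so each $(\xi,\theta)$ lies in exactly one $A_j$.

(ii) Condition on the label. At the effective action of round $s$, the window contains $M+1$ copies of the current state. The selected index thus has a law $\pi_s(\cdot\mid x_{s-1},D_s)$.

*Step 1 (a density bound).* We claim that for all $s,x,d$,
$$\Pr(x_{s-1}=x,\ d_{s-1}=d)\le\frac{K_s}{K\,|\mathbb T|\,n}.\tag{6}$$
For $s=1$, this holds with equality. Given (6), the construction of the list yields, for every list $D$ and index $\iota$,
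$$\Pr(x_{s-1}=x,\ D_s=D,\ \iota_s=\iota)=\frac{\Pr(x_{s-1}=x,\ d_{s-1}=D(\iota))}{K_s\,n^{K_s-1}}\le\frac1{K\,|\mathbb T|\,n^{K_s}}.\tag{7}$$
The event $\{x_s=x,\ d_s=d\}$ requires $x_{s-1}=x-e_d$ and $d\in D_s$. Sum (7) over the $K_s$ indices and the at most $K_sn^{K_s-1}$ lists containing $d$. Since $K_{s+1}=K_s^2$, this gives (6) for $s+1$.

*Step 2 (directions are distinct).* Multiply (7) by $\pi_s(\iota\mid x,D)$ and sum over $x,D,\iota$. The agent therefore selects $\iota_s$ with probability at most $1/K$. Some two fresh entries of the walk coincide with probability at most $(\sum_sK_s)^2/n$. Hence $d_1,d_2,\dots$ are distinct except with probability at most $kT/K+(\sum_sK_s)^2/n$.

*Step 3 (coverage barely moves).* Fix a trajectory with distinct directions. For uniform $\xi$, the shift $\langle\xi,x_{jT}-x_0\rangle$ is congruent to a sum of $jT$ independent signs, whose mean absolute value is at most $\sqrt{kT}$. A shift by $z$ brings at most $|z|$ new values of $\theta$ into the set. So $\mu(A_j\setminus A_0)\le1/\sqrt{kT}$, and
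$$\mathbb E\,\mu\Big(\bigcup_jA_j\Big)\le\frac1k+\sqrt{\frac kT}+\frac{kT}K+\frac{(\sum_sK_s)^2}n.$$
Choose $T$, then $K$, then $n$, so that each of the last three terms is at most $\eta/3$. ∎

### A.2 Proof of Lemma 2

Each $h\circ C_l$ is monotone submodular, since $C_l(B)$ is a union of fixed sets indexed by the elements of $B$. Write $\Delta_l$ for its marginal gains.

Visits outside the checkpoints have zero marginal gain. Let $v$ be a visit at the $j$-th last checkpoint, and let $B$ contain only earlier visits. For $l<j$, we have $\Delta_l(v\mid Z)=0$. For $l\ge j$, the inclusion $C_l(Z)\supseteq C_j(Z)$ gives $\Delta_l(v\mid Z)\le\Delta_j(v\mid Z)$. Since $\sum_{l\ge j}w_l=c^{j-1}$,
$$\Delta(v\mid Z)\le c^{j-1}\Delta_j(v\mid Z).$$
On the other hand, $C_j(B\cup Z)=C_j(Z)$ and $w_j\ge qc^{j-1}$. Therefore
$$\Delta(v\mid B\cup Z)\ge w_j\Delta_j(v\mid Z)\ge q\,\Delta(v\mid Z).\qquad∎$$

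## B Analysis of the Lower Bounds

### B.1 Proof of Theorem 1

Fix $\eta\in(0,1)$, the walk of Lemma 1, and an integer $Q$ with $(1-\eta)^Q\le\eta$. Let $N>Q$ and $\mathcal L=[N]$. Each agent's initial state is a menu of $Q$ independent uniform labels, and its first action selects one of them. Let $h$ be the probability measure on $\mathcal U$ given by a uniform label and an independent draw from $\mu$. The reward (2) is a weighted coverage function, and $c_0\le c$ by Lemma 2.

*Step 1 (the optimal return).* A central controller processes the agents in order and gives each an unused label from its menu whenever possible. Agent $i\le(1-\eta)N+1$ faces at least $\eta N$ unused labels, so it succeeds with probability at least $1-\eta$. The expected number of used labels is thus at least $(1-\eta)^2N$.

Every agent then follows Lemma 1(i), so $C_j$ covers at least a fraction $j/k$ of each used label. Hence
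$$J^*\ge(1-\eta)^2\sum_j\frac{jw_j}k=(1-\eta)^2\,\frac{1+c+\dots+c^{k-1}}k.$$

*Step 2 (local policies).* Let $p_i(z)$ be the probability that agent $i$ covers $z\in\mathcal U$ at some checkpoint. The label of $z$ must be in its menu, so $p_i(z)\le Q/N$. By Lemma 1(ii), $\mathbb E_{z\sim h}\sum_ip_i(z)\le1/k+\eta$.

The agents are independent, and $F\le h\circ C_k$ because the weights sum to one. The inequality $1-p\ge e^{-p/(1-p)}$ and Jensen's inequality give
$$J(\pi)\le\mathbb E_{z\sim h}\Big[1-\prod_i(1-p_i(z))\Big]\le1-\exp\Big(-\frac{1/k+\eta}{1-Q/N}\Big).$$
Taking $\eta$ small and then $N$ large proves the theorem. ∎

### B.2 Proof of Theorem 2

Fix $\delta\in(0,\frac12)$, and set $p=1/(1+e^{\gamma-1})$ and $\nu=1+p(\gamma+1)$. Derivatives of nonsmooth functions are right derivatives.

*Step 1 (a function of two masses).* Let $\varphi(z)=(1-p)(1-e^{-z})+pz$. Then
$$\varphi+\varphi'=1+pz,\qquad\varphi+2\varphi'=1+p+pz+(1-p)e^{-z}\ge\nu,$$
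because the last expression has its minimum over the reals at $z=\gamma-1$, with value $\nu$.

For $z\ge0$ and $j\in\{0,1,2\}$, put $f_j=\min\{\varphi+j\varphi',\nu\}$. Each $f_j$ is concave and nondecreasing, and $f_2=\nu$. The differences
$$f_1-f_0=\min\{\varphi',(\nu-\varphi)^+\},\qquad f_2-f_1=(\nu-1-pz)^+$$
are nonnegative and nonincreasing. Since $\varphi+2\varphi'\ge\nu$, they satisfy
$$f_2-f_1\le f_1-f_0\le f_0'\le1.\tag{8}$$

Define $\tilde f$ on $[0,2]\times[0,\infty)$ by $\tilde f(j,z)=f_j(z)$ and linear interpolation in the first variable. By the preceding facts, both partial derivatives of $\tilde f$ lie in $[0,1]$ and are nonincreasing in both variables. Now let
$$f(u,v)=\tilde f\big((u-\delta)^+,\ v+\min\{u,\delta\}\big).$$
The derivative of $f$ in $u$ is $f_0'(u+v)$ for $u<\delta$, and $\partial_1\tilde f(u-\delta,v+\delta)$ for $u\ge\delta$. By (8), it does not increase at $u=\delta$. Its derivative in $v$ is $\partial_2\tilde f$, evaluated at a point that is nondecreasing in $(u,v)$. So the partial derivatives of $f$ also lie in $[0,1]$ and are nonincreasing in both variables. Moreover,
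$$f(u,v)=f_0(u+v)\ \text{ for }u\le\delta,\qquad f(1,0)\ge1-\delta,\qquad f(2,0)\ge\nu-\delta.\tag{9}$$

*Step 2 (the instances).* Use the walk with $k=2$ and $\eta=\delta$. Fix an integer $Q\ge2(\nu/p+2)/\delta$ and let $\mathcal L=[N]\times[Q]$. Agent $i$ may choose any label $(i,l)$.

Give the point $((i,l),\omega)\in\mathcal U$ mass $2\mu(\omega)/N$, so that a checkpoint visit covers mass $1/N$. For $\sigma\in[Q]^N$, call the labels $(i,\sigma_i)$ *planted*. For $C\subseteq\mathcal U$, let $u(C)\in[0,2]$ be its mass on planted labels and $v(C)$ its remaining mass. Define
$$h_\sigma(C)=f(u(C),v(C)),\qquad\bar h(C)=f_0(u(C)+v(C)).$$
Both functions are monotone submodular by Step 1, and $\bar h$ does not depend on $\sigma$.

The family consists of the rewards $F_\sigma$ and $\bar F$ obtained from them by (2). All have $c_0\le c$, the same dynamics, the stated sizes, and $F_{\max}\le1/N\le J^*$ for large $N$. Under $F_\sigma$, choosing the planted labels and following Lemma 1(i) gives, by (9),
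$$J^*\ge qf(1,0)+cf(2,0)\ge1+cp(\gamma+1)-\delta.\tag{10}$$

*Step 3 (queries do not reveal $\sigma$).* Draw $\sigma$ uniformly, and fix a set $C$ of total mass $z$. If $z\ge\nu/p+2$, then $\varphi(v(C))\ge\nu$, so $h_\sigma(C)=\bar h(C)=\nu$.

Otherwise, $u(C)$ is a sum of $N$ independent variables in $[0,2/N]$, with mean $z/Q\le\delta/2$. Hoeffding's inequality gives $\Pr(u(C)>\delta)\le e^{-\delta^2N/8}$. By (9), a fixed query therefore distinguishes $F_\sigma$ from $\bar F$ with probability at most $2e^{-\delta^2N/8}$.

Run the algorithm on $\bar F$ and on $F_\sigma$ with the same random bits, and let $\bar\pi$ be its output on $\bar F$. Take $\beta=\delta^2/16$. A union bound over the queries made on $\bar F$ shows that the two outputs differ with probability at most $2e^{-\beta N}$.

*Step 4 (the return of the algorithm).* The trajectories of $\bar\pi$ are independent of $\sigma$. Let $C$ be the set they cover at both checkpoints, and let $z\le2$ be its mass. Lemma 1(ii) gives $\mathbb Ez\le1+2\delta$, and independence gives $\mathbb Eu(C)\le2/Q\le\delta$.

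Their reward is at most $h_\sigma(C)\le\varphi(z)+u(C)$. The function $\varphi$ is concave, nondecreasing and $1$-Lipschitz, with $\varphi(1)=\rho+p/e$. Also $F_\sigma\le\nu$. Averaged over $\sigma$, the algorithm's return thus satisfies
$$\mathbb EJ(\pi)\le\rho+p/e+3\delta+2\nu e^{-\beta N},$$
and some fixed $\sigma$ satisfies the same bound.

Divide by (10), and take $\delta$ small and then $N$ large. Since $1/e=\rho c\gamma$ and $1+c\gamma=1/\rho$, the limiting ratio is
$$\frac{\rho+p/e}{1+cp(\gamma+1)}=\rho-\frac{\rho c}{1/p+c\gamma+c}=\rho-\frac{\rho c}{e^{\gamma-1}+c+1/\rho}.\qquad∎$$

## C Analysis of the Windowed Objective

We prove Lemma 3. The function $\Delta(\cdot\mid Y)$ is monotone submodular and satisfies (1), because $Z$ in (1) is arbitrary. We may therefore assume $Y=\emptyset$. Define
$$I(X;X'\mid Z)=\Delta(X\mid Z)-\Delta(X\mid X'\cup Z).$$
This quantity is symmetric in $X$ and $X'$ and nondecreasing in each. It obeys the chain rule
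$$I(X;X'\cup X''\mid Z)=I(X;X'\mid Z)+I(X;X''\mid X'\cup Z).$$

*Proof of (4).* Here $O_t$ denotes the time-$t$ slice of $O$. Adding the slices in reverse time order gives
$$F(O)=\sum_t\Delta(O_t\mid O_{>t}\cup R_{>t+m})+\sum_tI(O_t;R_{>t+m}\mid O_{>t}).$$
By submodularity, the first sum is at most $\sum_ir_\emptyset(O_i;R)$. Applying the chain rule in each argument, the second sum equals
$$\sum_s\sum_{t<s-m}I(O_t;R_s\mid O_{>t}\cup R_{>s})=\sum_sI(O_{<s-m};R_s\mid O_{\ge s-m}\cup R_{>s}).$$
By symmetry and (1), term $s$ on the right is
$$\Delta(R_s\mid O_{\ge s-m}\cup R_{>s})-\Delta(R_s\mid O\cup R_{>s})\le\kappa\,\Delta(R_s\mid O\cup R_{>s}).$$
These bounds sum to $\kappa\Delta(R\mid O)$.

*Proof of (5).* The sums below range over all integers and have finitely many nonzero terms. Substituting $s=t+m$ in (3) gives
$$r_\emptyset(X;R)=\sum_s\Delta(X_{s-m:s+m}\mid R_{>s})-\sum_s\Delta(X_{s-m+1:s+m}\mid R_{>s}).$$
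After an index shift, the second sum is $\sum_s\Delta(X_{s-m:s+m-1}\mid R_{\ge s})$. Adding and subtracting $\sum_s\Delta(X_{s-m:s+m}\mid R_{\ge s})$ yields
$$r_\emptyset(X;R)=\sum_sI(X_{s-m:s+m};R_s\mid R_{>s})+\sum_s\Delta(X_{s+m}\mid X_{s-m:s+m-1}\cup R_{\ge s}).$$

The first sum is at most $\sum_sI(X;R_s\mid R_{>s})=F(X)-\Delta(X\mid R)$. In the second, apply (1) at time $s+m$ with $B=X_{<s}\cup R_{<s}$. That sum is then at most
$$\frac1q\sum_s\Delta(X_{s+m}\mid X_{<s+m}\cup R)=\frac1q\Delta(X\mid R).$$
Since $1/q-1=\kappa$, inequality (5) follows. ∎

## D Analysis of the Guarantees

### D.1 Poisson Sampling

Let $O_1,\dots,O_N$ be the trajectories of an optimal run, and let $O$ be their union. We use the following fact from [1, Lemma 4]. For every joint policy, agent and memory length, some local policy with that memory reproduces the distribution of the agent's window at every time.

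Let $y^*\in\Pi^{\rm loc}_{2m}$ reproduce the windows of the optimal run for all agents. Since (3) is a sum of functions of windows,
$$\mathbb E\,r_Y(O_i;R)=\mathbb E_{\tau_i\sim y^*}\,r_Y(\tau_i;R)\quad\text{for all fixed }Y,R.\tag{11}$$

For a local policy $\pi$, take $O$, the process $(Y^\lambda)$ of Section 4.3, and further trajectories $\tau_i\sim\pi$ to be independent. Define
$$\phi(\lambda)=\mathbb EF(Y^\lambda),\qquad\psi(\lambda)=\mathbb E\Delta(Y^\lambda\mid O),\qquad G(\lambda)=\mathbb E\Delta(O\mid Y^\lambda).$$
Then $G=J^*+\psi-\phi\ge0$. Each clock rings at rate one, so
$$\phi'(\lambda)=\sum_i\mathbb E\Delta(\tau_i\mid Y^\lambda),\qquad\psi'(\lambda)=\sum_i\mathbb E\Delta(\tau_i\mid O\cup Y^\lambda).$$
Thus $\phi$ and $\psi$ are nondecreasing and concave, and they vanish at $0$.

We also have $J(\pi)\ge\phi(1)$. To see this, fix the samples of all agents but one. The expected reward is concave in the number of independent trajectories of the remaining agent. By Jensen's inequality, replacing a Poisson number of mean one by exactly one cannot lower it. Apply this to each agent in turn.

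Finally, let $w\ge0$ be nondecreasing and $L\ge1$. Chebyshev's integral inequality for the nonincreasing function $\psi'$, followed by concavity, gives
$$\int_0^Lw\,\psi'\le\frac{\psi(L)}L\int_0^Lw\le\psi(1)\int_0^Lw.\tag{12}$$

### D.2 Proof of Theorem 3

Take $\pi=y^*$, and let $O'$ be another independent optimal run.

*Step 1 (two differential inequalities).* Apply (4), (11) and (5) with $R=\emptyset$. Do so first for $O$ with $Y=Y^\lambda$, and then for $O'$ with $Y=O\cup Y^\lambda$. This gives
$$G\le\phi'/q,\qquad\mathbb E\Delta(O'\mid O\cup Y^\lambda)\le\psi'/q.\tag{13}$$
Apply the same three relations to $O$ with $R=O'$ and $Y=Y^\lambda$. Using the second bound in (13), we get
$$G\le\phi'+\kappa\psi'+\kappa\,\mathbb E\Delta(O'\mid O\cup Y^\lambda)\le\phi'+\kappa(1+1/q)\psi'.\tag{14}$$
A convex combination of (14) and the first bound in (13) gives
$$G\le a\phi'+b\psi',\qquad b=(1/q-a)(1+1/q).$$

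*Step 2 (integration).* We have shown that $\phi+a\phi'\ge J^*+\psi-b\psi'$. Let $w(\lambda)=\frac1ae^{(\lambda-1)/a}$ and $\alpha=1-e^{-1/a}$. On $[0,1]$,
$$\int w\,(\phi+a\phi')=\phi(1),\qquad\int w=\alpha,\qquad\int\lambda w=1-a\alpha.$$
Using $\psi(\lambda)\ge\lambda\psi(1)$ and (12), we obtain
$$J(\pi)\ge\phi(1)\ge\alpha J^*+\big(1-(a+b)\alpha\big)\psi(1).$$
Since $a+b=(1+1/q-a)/q$, the hypothesis on $a$ is exactly $(a+b)\alpha\le1$. For $a=1$, it reads $q^2\ge\rho$. ∎

### D.3 Proof of Theorem 4

For $c\le0.1$, we have $L>2$. Fix $y\in\mathcal P$, and use the notation of Appendix D.1 with $\pi=y$. Define the linear functions
$$\ell_{1,\lambda}(y')=\sum_i\mathbb E\,r_{Y^\lambda}(\tau_i';Y^{L+1}),\qquad\ell_{2,\lambda}(y')=\sum_i\mathbb E\,r_{Y^\lambda}(\tau_i';\emptyset),$$
where $\tau_i'\sim y'$ is independent of the process. Write $E_j(\lambda)=\ell_{j,\lambda}(y^*)-\ell_{j,\lambda}(y)$ for $j=1,2$. Relations (4), (11) and (5) give
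$$G(\lambda)\le\phi'(\lambda)+\kappa\big[\phi'(L+1)+\psi(L+1)\big]+E_1(\lambda)\qquad(0\le\lambda\le1),\tag{15}$$
$$G(\lambda)\le\phi'(\lambda)/q+E_2(\lambda)\qquad(0\le\lambda\le L).\tag{16}$$

*Step 1 (the reference set leaves little residual gain).* By (16), $G'=\psi'-\phi'\le\psi'-qG+qE_2$. Integrating from $G(0)=J^*$ and using (12),
$$G(L)\le e^{-qL}J^*+\frac{\psi(1)}q+q\int_0^Le^{q(\lambda-L)}E_2(\lambda)\,d\lambda.$$
Concavity and $G\ge0$ also give
$$\phi'(L+1)\le\phi(L+1)-\phi(L)\le G(L)+\psi(L+1)-\psi(L)\le G(L)+\psi(1).$$

*Step 2 (a bound valid at every policy).* Substitute $G=J^*+\psi-\phi$ in (15), multiply by $e^{\lambda-1}$, and integrate over $[0,1]$. Using $\psi(\lambda)\ge\lambda\psi(1)$ and $\psi(L+1)\le(L+1)\psi(1)$,
$$\phi(1)\ge\rho J^*+\frac{\psi(1)}e-\rho\kappa\big[\phi'(L+1)+(L+1)\psi(1)\big]-\int_0^1e^{\lambda-1}E_1(\lambda)\,d\lambda.$$
Insert the bounds of Step 1. The coefficient of $\psi(1)$ becomes
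$$\frac1e-\rho\kappa\Big(L+2+\frac1q\Big)=\frac1e-\rho c\gamma=0.$$
Therefore
$$J(y)\ge\rho\,(1-\kappa e^{-qL})J^*-\big[\ell_y(y^*)-\ell_y(y)\big],\tag{17}$$
where
$$\ell_y=\int_0^1e^{\lambda-1}\ell_{1,\lambda}\,d\lambda+\rho c\int_0^Le^{q(\lambda-L)}\ell_{2,\lambda}\,d\lambda.$$

*Step 3 (averaging over the iterates).* Given the past iterations, $\hat\ell^j$ has expectation $\ell_{y^j}$. At most $2m+1$ terms of (3) are assigned to any one time, and $\rho cL\le1$. The coefficients of $\hat\ell^j$ thus lie in $[0,(4m+2)F_{\max}]$.

We use the regret bound for projected gradient ascent [14]. Suppose the domain has diameter at most $D$, the gradients have norm at most $\Lambda$, and the step size is $D/(\Lambda\sqrt{j_{\max}})$. Then the regret against any fixed point is at most $D\Lambda\sqrt{j_{\max}}$, for every sequence of linear functions. With $D=\sqrt d$ and $\Lambda=(4m+2)F_{\max}\sqrt d$, this gives
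$$\frac1{j_{\max}}\sum_j\big[\hat\ell^j(y^*)-\hat\ell^j(y^j)\big]\le\epsilon F_{\max}.$$
Averaging (17) and taking expectations yields $\mathbb EJ(\pi)\ge(\rho-\rho\kappa e^{-qL})J^*-\epsilon F_{\max}$. Finally,
$$qL=q^2\gamma-2q-1\ge\gamma-\frac2{e-1}-3\qquad\text{and}\qquad\kappa\le\frac c{0.9},$$
so $\rho\kappa e^{-qL}\le46\,c\,e^{-\gamma}$.

Each iteration samples $N(L+1)$ trajectories in expectation and makes $O((m+1)d)$ queries. Its projection is a convex quadratic program of polynomial size. This proves the bound on the running time. ∎
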